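# Multi-Channel Queues with Poisson Arrivals: How Far the Conservation Law Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one channel, the mean unfinished work is the same under all work-conserving policies. Tadayon and Aïssa conjectured an exact counterpart for $N$ channels shared by users with different service rates. We disprove the conjecture and determine how much the policy can change the mean work. Arrivals are Poisson, packet lengths are i.i.d. with a finite second moment, and $\delta$ is the spare capacity. Without preemption, the largest ratio of the mean work to the conjectured value has order $1+N^{1/4}\sqrt\delta/(1+\delta)$, for all $N$ and $\delta$ and with absolute constants. In that setting the law becomes exact, uniformly over distributions and policies, as $\delta\sqrt N\to0$. With preemption and $\delta\ge1/N$, the largest ratio has order $1+\sqrt{N\log(e+\sqrt N/\delta)}/(1+\delta)$. The extremal constructions use adaptive policies and three deterministic packet lengths. In the two-class exponential priority model of the conjecture, the order is $1+\sqrt N/(1+\delta)$.

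**Index Terms:** Conservation law, multi-channel networks, priority queues, M/G/N, workload, $c\mu$ rule.

## I. Introduction

When primary and secondary users share a set of channels, a designer needs to know how much delay one class must accept so that another can be served faster. On one channel, Kleinrock's conservation law [2] answers this question and yields the achievable region [3]. On several channels, the order of service affects when channels stand idle, and the unfinished work is no longer invariant.

In their study of multi-channel cognitive radio networks, Tadayon and Aïssa [1, Eq. (4)] proposed a replacement. Let $S$ be the packet length, $\lambda$ the arrival rate, and
$$\rho=\lambda\mathbb ES,\qquad \delta=N-\rho>0,\qquad m=\lambda\mathbb ES^2/2 .$$
Their formula says that the mean unfinished work $J$ equals
$$J_0=m\Big(1+\frac{C(N,\rho)}{\delta}\Big),\tag{1}$$
where $C$ is the Erlang delay probability. For exponential classes with loads $\rho_i$, service rates $\mu_i$ and mean total delays $D_i$, one has $J=\sum_i\rho_iD_i$ and $m=\sum_i\rho_i/\mu_i$. They conjectured that (1) is exact for two such classes under preemptive priority, and based their network synthesis on it.

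Here we ask what conservation law holds on $N$ channels. Elementary arguments give
$$J_0/2\le J\le Nm/\delta,\qquad J_0\asymp m(1+1/\delta),$$
where $\asymp$ means equality up to absolute constant factors. These bounds leave a gap of order $N$. The table gives the true worst case over distributions and policies.

| Policies | $\sup J/m$, up to absolute constants | Range |
|---|---|---|
| All work-conserving (Theorem 1) | $1+\sqrt{N\log(e+\sqrt N/\delta)}\,/\delta$ | $\delta\ge1/N$ |
| Preemptive priority, two exponential classes (Theorem 2) | $1+\sqrt N/\delta$ | all $N,\delta$ |
| Non-preemptive work-conserving (Theorem 3) | $1+1/\delta+N^{1/4}/\sqrt\delta$ | all $N,\delta$ |

The last line is the main result. It concerns the setting of Kleinrock's law, with general lengths and no preemption. It shows that (1) holds up to a constant factor for all such systems exactly when $\delta=O(N^{-1/2})$ or $\delta=\Omega(N^{1/2})$. In between, the error peaks at order $N^{1/4}$.

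Section II reviews earlier work, and Section III sets up the model. Sections IV and V prove the laws with and without preemption. Section VI constructs the extremal strategies, and Section VII draws consequences for synthesis.

## II. Literature Review

Federgruen and Groenevelt [4] extended the achievable-region theory to multi-server queues whose classes share one service distribution. For unequal rates, Harchol-Balter et al. [5] analyzed multi-server priority queues numerically and found that simple approximations can be inaccurate.

Formula (1) has two classical interpretations. It is the workload form of the Lee–Longton approximation for first-come first-served (FCFS) service [6]. It is also the exact workload under $N$-channel processor sharing. In that symmetric queue, the number present has the M/M/$N$ law, and the residual lengths have mean $m/\rho$ [7, Sec. 3.3].

The closest work concerns approximate conservation laws. Glazebrook and Niño-Mora [8] derived such laws for multiclass M/M/$N$ queues and proved heavy-traffic optimality of the $c\mu$ rule. Scully, Grosof and Harchol-Balter [9] developed the work decomposition for general lengths. Identity (4) below comes from this line of work. Its error term is usually estimated by allowing $N-1$ packets or $N-1$ idle channels whenever some channel is idle. Our task is to find the true size of that term.

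For FCFS alone, strong queue-length bounds are due to Gamarnik and Goldberg [10], Li and Goldberg [11], and Hong [12], under assumptions beyond a second moment. Gamarnik and Stolyar [13] treated all non-idling policies for fixed exponential classes with $\delta\asymp\sqrt N$. Wang and Grosof [14] improved the lower bounds for multi-server scheduling. The comparison with an infinite-server queue used below is classical and appears, for example, in [10].

## III. Model Development

### A. Queueing Model

Packets arrive in a Poisson stream to an initially empty system. Their lengths are i.i.d. and positive, with $\mathbb ES^2<\infty$. There are $N$ unit-speed channels, and each packet is served at rate at most one.

A policy may randomize and may use everything about the packets that have arrived, including their lengths. It may not use future arrivals. It is *work-conserving* if the total service rate is $\min(n,N)$ when $n$ packets are present. It is *non-preemptive* if a packet that has started keeps a whole channel until it finishes.

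Let $V(t)$ be the unfinished work and $I(t)$ the number of idle channels, and put
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EV(t)\,dt .$$
The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

The functions $\psi(u)=\lambda\mathbb E[S;S>u]$ and $\varphi(u)=\lambda\mathbb E(S-u)^+$ are nonincreasing, and
$$\int_0^\infty\psi=2m,\qquad \psi(u)\le\frac{2m}u,\qquad \varphi(u)\le\frac mu.\tag{2}$$

Let $M(t)$ be the work arriving during $t$ time units, minus its mean. Since $\mathbb Ee^{-\theta M(t)}\le e^{\theta^2mt}$ for $\theta\ge0$, the exponential supermartingale gives, for $d,x>0$,
$$\mathbb P\{M(t)\le-x\}\le e^{-x^2/(4mt)},\qquad \mathbb P\Big\{\sup_t(-M(t)-dt)\ge x\Big\}\le e^{-dx/m}.\tag{3}$$
In particular, the supremum has mean at most $m/d$. The same bounds hold for the packets in any range of lengths.

Similarly, a Poisson counting process of total mean at most $\nu$ ever falls $z$ below its mean with probability at most $e^{-z^2/(2\nu)}$. We call this the Poisson bound.

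### B. Work Decomposition

Consider a work-conserving policy. The process $V^2$ jumps by $2VS+S^2$ at an arrival and otherwise decreases at rate $2V(N-I)$. Therefore
$$\delta\int_0^T\mathbb EV\,dt+\tfrac12\mathbb EV(T)^2=mT+\int_0^T\mathbb E[IV]\,dt.\tag{4}$$
When $I>0$, every packet present is served at rate one. Each packet thus contributes at most $S^2/2$ to $\int V1_{\{I>0\}}dt$. Also, $I\le N-1$ when $V>0$. Hence $\mathbb EV(T)^2\le2NmT$, and
$$\int_0^T\mathbb E[V;I>0]\,dt\le mT,\qquad J\le\frac{Nm}\delta,\qquad \mathbb E\int_0^TI\,dt=\delta T+\mathbb EV(T)=\delta T+o(T).\tag{5}$$

### C. Infinite-Server Comparison

Feed the same packets to infinitely many channels, and let $X(t)$ and $V_\infty(t)$ be the number and the work present there. Every packet counted by $X(t)$ is also present in the real system.

Under any policy, $V$ is at least $V_\infty$ and at least the work of a single channel of speed $N$. Their limiting means are $m$ and $m/\delta$, so
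$$J\ge m\max(1,1/\delta)\ge J_0/2.\tag{6}$$
Applied to processor sharing, this also gives $J_0\ge m\max(1,1/\delta)$.

From now on, let $a=m/\sqrt N$, so that $\varphi(a)\le\sqrt N$. The next lemma limits how strongly a policy can correlate its work with a recent shortage of arrivals.

**Lemma 1.** *Let $t\ge a$. Let $g\ge0$ be a bounded function of the arrivals in $(t-a,t]$ that does not increase when packets are added. Under any work-conserving policy,*
$$\mathbb E[gV(t)]\le\mathbb Eg\,\big(\mathbb EV(t-a)+2m\big).$$

*Proof.* At least $\min(X,N)$ channels are busy, so $V-V_\infty$ grows at rate at most $(X-N)^+$. Thus
$$V(t)\le V(t-a)+V_\infty(t)+\int_{t-a}^t(X(s)-N)^+ds.$$
The first term is independent of $g$. The other two are increasing functions of the arrivals, with means at most $m$ and $a\sqrt N=m$. By the Harris inequality, increasing and decreasing square-integrable functions of a Poisson process have nonpositive covariance [15, Thm. 20.4]. ∎

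## IV. Conservation Law with Preemption

### A. Arbitrary Policies

**Theorem 1.** *Every work-conserving policy satisfies*
$$J\le Km\Big(1+\frac{\sqrt{N\log(e+\sqrt N/\delta)}}{\delta}\Big).$$
*For every $N$ and $1/N\le\delta<N$, some distribution and policy attain this bound up to an absolute constant.*

*Proof of the upper bound.* Let $X^a(t)$ count the packets in $X(t)$ of age less than $a$. For $t\ge a$ it is Poisson, with mean between $\rho-\sqrt N$ and $N$. Put
$$z=\sqrt{2N\log(e+3\sqrt N/\delta)},\qquad y=\delta+\sqrt N+z,\qquad g=(N-y-X^a)^+.$$
Then $I\le y+g$, and the Poisson bound gives
$$\mathbb Eg\le\sqrt{\pi N/2}\,e^{-z^2/(2N)}\le\delta/2 .$$
By (4), (5) and Lemma 1,
$$\delta J\le m+ym+\tfrac\delta2(J+2m).$$
Since $J$ is finite, the bound follows. ∎

The matching lower bound is proved in Section VI-C.

### B. Primary and Secondary Users

**Theorem 2.** *Fix $N$ and $\delta$. Consider two exponential classes, with preemptive priority to class 1. The supremum of $J/m$ over the service rates and the division of the load satisfies*
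$$\max\Big(1,\frac{\sqrt N}{e\delta}\Big)\le\frac1{1-C(N,\rho)}\le\sup\frac Jm\le K\Big(1+\frac{\sqrt N}\delta\Big).$$

*Proof.* We work in steady state, with FCFS inside each class. Let $Q_i$ and $V_i$ be the number and the work of class $i$. Put $I_1=(N-Q_1)^+$ and $\delta_1=\delta+\rho_2=\mathbb EI_1$.

*Lower bounds.* Class 1 is an M/M/$N$ queue. A class-2 packet is served only when $I_1>0$, which holds a fraction $1-C(N,\rho_1)$ of the time. Fix $\mu_1$ and both loads, and let $\mu_2\to0$. The ergodic theorem and Fatou's lemma give
$$\liminf\mu_2D_2\ge\frac1{1-C(N,\rho_1)} .$$
Since $m\sim\rho_2/\mu_2$, the same bound holds for $J/m$. Letting $\rho_2\to0$ proves the middle inequality.

If $P_B$ is the Erlang loss probability, then $1-C\le\delta/(\delta+\rho P_B)$. The denominator is the mean number of idle channels in the loss system, which decreases with $\rho$. At $\rho=N$ it is at least $Ne^{-N}N^N/N!\ge\sqrt N/e$. This proves the first inequality.

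*Upper bound.* For $k\ge\delta_1+\sqrt N$, the M/M/$N$ balance equations give
$$\mathbb P(I_1=k+1)\le(1-N^{-1/2})\,\mathbb P(I_1=k).$$
Splitting at this level yields $\mathbb EI_1^2\le K(\delta_1+\sqrt N)\delta_1$. Adding a packet can only delay the others, so $V_1,V_2$ are increasing functions of the arrivals, and $I,I_1$ are decreasing.

Suppose $\rho_2\le\delta$. Choose $y=K(\delta+\sqrt N)$ so that $\mathbb E(I_1-y)^+\le\mathbb EI_1^2/y\le\delta/2$. Since $I\le I_1$, the Harris inequality gives $\mathbb E[IV]\le ym+\delta J/2$, and (4) finishes this case.

Suppose $\rho_2>\delta$, so that $\delta_1<2\rho_2$. By the Harris inequality,
$$\mathbb E[IV_1]\le\delta\,\mathbb EV_1\le(1+\delta)\rho_1/\mu_1 .$$
Also $\mu_2\mathbb E[IV_2]=\mathbb E[IQ_2]\le\mathbb E[II_1]$. If $\delta_1\le\sqrt N$, the last mean is at most $\mathbb EI_1^2\le K\sqrt N\rho_2$. Otherwise, let $X_1$ be the class-1 part of $X$. By Cauchy–Schwarz,
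$$\mathbb E[II_1]\le\delta\delta_1+\mathbb E[(N-X)^+(\rho_1-X_1)^+]\le\delta\delta_1+(\delta+\sqrt N)\sqrt N\le K(\delta+\sqrt N)\rho_2.$$
In both subcases $\mathbb E[IV]\le K(\delta+\sqrt N)m$, and (4) applies. ∎

The conjecture of [1] therefore fails already for $N=2$ and $\rho=1$. There $J_0/m=4/3$, while $\sup J/m\ge3/2$.

## V. Conservation Law without Preemption

**Theorem 3.** *For all $N$ and $0<\delta<N$, the supremum over length distributions and non-preemptive work-conserving policies satisfies*
$$\sup\frac Jm\asymp1+\frac1\delta+\frac{N^{1/4}}{\sqrt\delta}.\tag{7}$$
*Moreover, every such system satisfies*
$$J\le\frac m\delta+Km\sqrt{\frac N\delta},\qquad\text{and}\qquad J\le\frac m\delta+Km\Big(1+\frac{N^{1/4}}{\sqrt\delta}\Big)\ \text{ if }\delta\ge N^{-2}.\tag{8}$$

This section proves (8). That gives the upper bound in (7), because $\sqrt{N/\delta}\le1/\delta$ when $\delta<N^{-2}$. The lower bound is proved in Section VI-B.

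The idea is as follows. By (4), work is large only if channels are idle while long packets are in service. But long packets that cannot be interrupted overload the remaining channels, which limits the idleness. We bound the idleness that can accompany $j$ such packets in terms of the same quantities for all other $j$, and then solve the resulting inequality.

### A. Idleness with Blocked Channels

We run one argument with two settings of a threshold $h$, a set of *good* times, and indicators $\chi_j(t)$ for $1\le j\le N$.

The *coarse setting* gives the first bound in (8). It has $h=N$, all times good, and $\chi_j\equiv1$.

The *fine setting* gives the second bound. By the first bound and Theorem 1, we may assume that $N$ is large and $N^{-2}\le\delta\le\sqrt N$. Put
$$h=\lceil8\sqrt N\rceil,\qquad\Lambda=14\log N,\qquad b=m\Lambda/N\le a.$$
Count the packets in $X(t)$ with age in $[0,b)$ and length at most $u$. Let $Z(t)\ge0$ be the supremum over $u$ of the mean of this count minus the count. Define $Z'(t)$ in the same way for ages in $[b,a)$.

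Call $t\ge a$ good if $Z\le\sqrt{N\Lambda}$ and $Z'\le\sqrt N$. Set $\chi_j=1$ for $j\le h$, and $\chi_j=1_{\{Z\ge j/2\}}$ for $j>h$.

The two counts are Poisson processes in $u$, with total means at most $N$ and $\varphi(b)\le N/\Lambda$. Hence $\mathbb EZ^2\le2N$, and a time $t\ge a$ fails to be good with probability at most $2N^{-7}$. By Lemma 1 and (5), such times contribute at most
$$2N^{-6}(J+2m)\le\delta m\tag{9}$$
to the time average of $\mathbb E[IV]$.

Let $n_u$ be the number of packets present with length greater than $u$. The two counts at $u$ have combined mean at least $\rho-\psi(u)-\sqrt N$, and all the packets they count are present. So at a good time with $I>0$,
$$I+n_u\le\psi(u)+3\sqrt N+Z\qquad\text{for all }u>0.\tag{10}$$

In either setting, at a good time with $I>0$, every integer $0\le B\le n_u$ satisfies
$$B\le\psi(u)+\sum_j\chi_j1_{\{B\ge j\}}.\tag{11}$$
This is clear if $\chi_j=1$ for all $j\le B$. Otherwise, the first $j$ with $\chi_j=0$ has $j>h$ and $Z<j/2$. Then (10) gives $B-\psi(u)\le3\sqrt N+j/2\le j-1$.

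Now fix a horizon $T$. Let $\tilde I=I$ at good times in $[0,T]$, and $\tilde I=0$ elsewhere. Define $A_j$ as the least nonnegative number such that, for every stopping time $\tau$ and every $\ell>0$,
$$\mathbb E\Big[\int_\tau^{\tau+\ell}\chi_j\tilde I\,dt\ \Big|\ \mathcal F_\tau\Big]\le4\delta\ell+A_j\tag{12}$$
on the event that at least $j$ packets in service at $\tau$ have residual length greater than $\ell$. Here $\mathcal F_\tau$ is the history up to $\tau$. Clearly $A_j\le NT$.

Put $A=m+\sum_jA_j$. We will show that $A\le Kmh$, whatever the value of $T$.

### B. A Covering Inequality

Call a packet *new* if it arrives after $\tau$. Let $V_\tau(t)$ be the unfinished work of the new packets, and write $\mathbb E_\tau$ for expectation given $\mathcal F_\tau$.

**Lemma 2.** *Let $\mathcal S\subset[\tau,\tau+\ell]$ be a progressively measurable set of times. Let $R$ be half the sum of the squared lengths of the new packets that arrive by $\sup\mathcal S$. For every $s>0$,*
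$$\mathbb E_\tau\int_{\mathcal S}\tilde I\,(V_\tau-2m-sA)\,dt\le\Big(8\delta+\frac4s\Big)\mathbb E_\tau R.\tag{13}$$
*If $V_\tau>v\ge16m$ on $\mathcal S$, then*
$$\mathbb E_\tau\int_{\mathcal S}\tilde I\,dt\le\Big(\frac{16\delta}v+\frac{32A}{v^2}\Big)\mathbb E_\tau R.\tag{14}$$

*Proof.* Let $B_u(t)$ count the new packets in service with residual length greater than $u$. When $I>0$, we have $V_\tau=\int_0^\infty B_u\,du$. By (2) and (11),
$$\tilde I\,(V_\tau-2m-sA)\le\sum_j\int_{sA_j}^\infty\chi_j\tilde I\,1_{\{B_u\ge j\}}\,du.$$

Fix $j$ and $u>sA_j$. Cover $\{t\in\mathcal S:B_u(t)\ge j\}$ from left to right by disjoint windows of length $u/2$. Each window starts at the infimum of the part not yet covered. This is a stopping time, and $B_u\ge j$ there by right-continuity. By (12), each window contributes at most $(4\delta+2/s)\,u/2$ in conditional mean.

Throughout a window, at least $j$ of the packets counted in $R$ are in service with residual length greater than $u/2$. This is where the absence of preemption is used. A packet of length $S$ spends time $(S-u/2)^+$ in that state, and
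$$\int_0^\infty(S-u/2)^+du=S^2 .$$
So the total length of the windows, summed over $j$ and integrated over $u$, is at most $2R$. This proves (13).

For (14), take $s=v/(4A)$, so that $V_\tau-2m-sA\ge v/2$ on $\mathcal S$. ∎

### C. Closing the Recursion

**Lemma 3.** *For every $j$, $A_j\le18m+80\sqrt{Am/j}$.*

*Proof.* Consider the situation of (12), and measure time from $\tau$. At most $N-j-I$ channels serve new packets, so
$$V_\tau(t)\ge\int_0^tI+(j-\delta)t+M(t),\qquad0\le t\le\ell.\tag{15}$$
Put $v=16m+8\sqrt{Am/j}$.

*Case $j<2\delta$.* By (15), the idleness accumulated at times with $V_\tau\le v$ is at most
$$v+2\delta\ell+\sup_t(-M(t)-\delta t).$$
By (3), the supremum has mean at most $m/\delta\le2m$. For the times with $V_\tau>v$, apply (14) with $\mathbb E_\tau R\le m\ell$. Since $v\ge16m$ and $v^2\ge32Am/\delta$, they contribute at most $2\delta\ell$. Hence $A_j\le v+2m$.

*Case $j\ge2\delta$.* The drift in (15) is at least $j/2$. By (3), the times with $V_\tau\le v$ contribute at most $v+2m$.

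Let $v_k=2^kv$ and $\mathcal S_k=\{t\le\ell:v_k<V_\tau(t)\le2v_k\}$ for $k\ge0$. By (15), $\sup\mathcal S_k$ is at most
$$T_k=\sup\{t:jt/2+M(t)\le2v_k\}.$$
Applying (3) with $d=j/4$ gives
$$\mathbb ET_k\le8v_k/j+16m/j^2\le9v_k/j .$$

The time $T_k$ is not a stopping time, but adding a packet cannot increase it. The Mecke formula [15, Thm. 4.1] evaluates the mean of a sum over Poisson points by inserting one independent point. It therefore gives $\mathbb E_\tau R\le m\,\mathbb ET_k$ for the set $\mathcal S_k$. We also have $\mathbb E_\tau R\le m\ell$.

Using one of these bounds in each term of (14), the sets $\mathcal S_k$ contribute at most
$$\sum_{k\ge0}\Big(\frac{16\delta m\ell}{v_k}+\frac{288Am}{jv_k}\Big)\le2\delta\ell+72\sqrt{Am/j}.$$
Adding the two contributions proves the lemma. ∎

**Lemma 4.** *In the fine setting, $\sum_{j>h}A_j\le Km\sqrt N$.*

*Proof.* If $j>2\sqrt{N\Lambda}$ and $j>h$, then $\chi_j\tilde I=0$ and $A_j=0$. Otherwise let $j>h$, consider the situation of (12), and again measure time from $\tau$.

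Suppose $\chi_j\tilde I>0$ at time $t\le\ell$. Then $Z\ge j/2\ge4\sqrt N$. So (10) gives $n_u\le\psi(u)+2Z$ and, letting $u\to\infty$, $I\le2Z\le2\sqrt{N\Lambda}$.

Put $w=8m/j$. The work of the packets of length at most $w$ is at most
$$\int_0^wn_u\,du\le2m+2Zw\le20mZ/j.$$
Let $M_w$ be the centered arriving work of the new packets of these lengths. Since $\psi(w)\le j/4$ and $\delta\le j/8$, the same work is at least $jt/2+M_w(t)$. Consequently,
$$M_w(t)\le-jt/4\qquad\text{or}\qquad t\le80mZ/j^2.$$

By (3), the first alternative holds for an expected total time of at most $64m/j^2\le m/N$. For $t\ge b$, the variable $Z$ depends only on new packets, so it has its unconditional law. Therefore
$$A_j\le2\sqrt{N\Lambda}\,\Big(b+\frac mN\Big)+\frac{160m\,\mathbb EZ^2}{j^2}.$$
Summing over $h<j\le2\sqrt{N\Lambda}$ gives at most $4\Lambda(\Lambda+1)m+40m\sqrt N\le Km\sqrt N$. ∎

*Proof of (8).* Sum Lemma 3 over $j\le h$, and use Lemma 4 in the fine setting. This gives
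$$A\le Kmh+160\sqrt{Amh}.$$
Since $A$ is finite, $A\le Kmh$.

Apply (13) with $\tau=0$, $\mathcal S=[0,T]$ and $s=(\delta h)^{-1/2}$. With (5), and with (9) in the fine setting,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[IV]\,dt\le11\delta m+Km\sqrt{\delta h}.$$
Substituting in (4) gives $J\le m/\delta+11m+Km\sqrt{h/\delta}$. The two values of $h$ give the two bounds in (8). ∎

## VI. Extremal Strategies

Both constructions use the same device. A backlog of tiny packets keeps the channels busy. At a chosen moment, the policy clears that backlog by briefly withholding other packets, and so lets channels fall idle.

Throughout this section, $N$ is large. For bounded $N$, the lower bounds in Theorems 1 and 3 already follow from (6).

### A. The Hold Mechanism

There are three classes:

- *Unit* packets have length 1 and load $N/4$.
- *Tiny* packets have length $\varepsilon=N^{-2}$ and load $3N/4-\delta-\rho_L$.
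- *Long* packets have length $L$ and load $\rho_L$, where $\delta+\rho_L\le\sqrt N$.

Unit and tiny packets are called *short* and are never preempted. A free channel takes a waiting packet in the order unit, tiny, long, with FCFS inside each class.

Time is divided into frames of length 3, each with a local clock running from $-1$ to $2$. In some frames the policy performs a *hold*, during which tiny packets take precedence over unit packets. A hold starts at local time 0. It ends at local time $\sigma$, the first instant at which no tiny packet waits, or at $1/2$ if that comes first.

Let $U(s)$ be the number of unit arrivals in $(s-1,s]$. Let $w$ be the unfinished tiny work at local time 0.

Call a frame *typical* if the following holds for each short class. Every interval of length at most 3 that ends in the frame contains $\nu\pm(\nu+N)^{2/3}$ arrivals, where $\nu$ is the mean. The first frame counts as atypical. Chernoff bounds on a polynomially fine grid show that any other frame is atypical with probability at most $e^{-cN^{1/3}}$.

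In a typical frame, unit counts are within $O(N^{2/3})$ of their means. Arriving tiny work is within $O(1)$ of its mean.

**Lemma 5.** *Suppose no unit packet waits at time $t_0$. Suppose that, from $t_0$ through some frame starting after $t_0+4$, all frames are typical and at most $N^{3/4}$ long packets are in service. Then, in that frame:*

*(a) The unit work is $N/8+O(N^{2/3})$ at local time 0. If the frame has no hold, this is true throughout the frame.*

*(b) If the frame has a hold, $w\le N/64$, and at most $x$ long packets are in service, then for $1/2\le r\le1$,*
$$\int_\sigma^rI\,ds\ge\int_\sigma^r\big(N/4-U(s)\big)\,ds-x-O(1).$$

*Proof.* First, no unit packet waits more than 2. Otherwise, let the first one to do so arrive at $t$. During $(t+1,t+2)$, the unit packets present ahead of it all arrived in $(t-2,t]$. They number at most $N/2+O(N^{2/3})$, so they and the long packets cannot fill the channels. The interval $(t+1,t+2)$ contains a stretch of length $1/4$ with no hold. Tiny packets release their channels within $\varepsilon$, so the packet starts in that stretch, a contradiction.

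After $t_0+1$, therefore, at most $3N/4+O(N^{2/3})$ unit packets are present. By the same reasoning, each starts within $\varepsilon$ of its arrival, or within $\varepsilon$ of the end of a hold that delays it. Packets delayed by a hold leave by local time $3/2+\varepsilon$. At the times listed in (a), the unit work is thus within $O(N\varepsilon)$ of its infinite-server value. This proves (a).

At local time $s$ during a hold, at most $(1-s)N/4+O(N^{2/3})$ unit packets are in service. While tiny packets wait, they therefore occupy at least $3N/4+sN/4-o(N)$ channels. By time $1/2$ this would reduce the tiny work by $N/32-o(N)>w$. So the hold ends with no tiny packet waiting, and with tiny work at most $N\varepsilon$.

On $[\sigma,r]$, tiny packets then receive at most $3N(r-\sigma)/4+O(1)$ service. Unit packets present at time $s$ arrived after $s-1-\varepsilon$, so they receive at most $\int_\sigma^rU+O(1)$. Long packets receive at most $x$. Subtracting from $N(r-\sigma)$ gives (b). ∎

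### B. The Lower Bound in Theorem 3

By (6), it suffices to treat $N^{-1/2}\le\delta\le c\sqrt N$. Let long packets have rate and length
$$\lambda_L=\kappa\delta/\sqrt N,\qquad L=N^{3/4}/\sqrt\delta,$$
where the absolute constant $\kappa\ge1$ is chosen below. Take $c\le(40\kappa)^{-2}$. Then $m\le\kappa N$ and $\rho_L\le\sqrt N/40$.

*The policy.* No packet is preempted. A *session* begins with any frame, outside earlier sessions, that contains an instant at which no short packet waits. This first frame has no hold, and its end is the session's *opening*. The session continues for $n_0=\lfloor\sqrt N/1000\rfloor$ frames, each with a hold. There are no other holds. Long packets can start only during sessions.

We sort sessions into three kinds, which are known at the opening.

- A session is *spoiled* if an atypical frame occurs between $L$ time units before the previous session starts and its own opening. The first session is also spoiled.
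- An unspoiled session is *heavy* if more than $\sqrt N$ long packets are present at its opening.
- Every other session is *proper*.

An atypical frame spoils $O(L)$ sessions, so spoiled sessions occur at rate $O(Le^{-cN^{1/3}})$.

*Each proper session produces idleness of order $N$.* A long packet starts only when all short packets present are in service. In a typical frame there are at least $N-O(N^{2/3})$ of them. So, while frames remain typical, only $O(N^{2/3})$ long packets are in service from the start of the previous session onward. Lemma 5 applies with $t_0$ in the first frame of that session.

The event
$$U(s)\le N/4-8\sqrt N\quad\text{for all }s\in[0,1]\tag{16}$$
depends only on the arrivals in one frame. By Donsker's theorem and the full support of Wiener measure, its probability is at least an absolute constant $p>0$.

Given the history at a proper opening, the following all hold with probability $1-o(1)$ during the rest of the session:

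1. All frames are typical.
2. At most $\sqrt N$ long packets arrive.
3. The centered arriving short work stays below $N^{0.9}$, by Kolmogorov's inequality.
4. At least $pn_0/2$ frames satisfy (16).

Assume these events. If $w\le N/64$ at every hold, apply Lemma 5(b) with $r=1$ and $x=2\sqrt N$. Each frame satisfying (16) then gives idleness at least $\sqrt N$.

Otherwise, take a hold with $w>N/64$. Compare the short work at its start with the short work at an instant of the first frame when no short packet waits. By Lemma 5(a), the balance of work between these times gives
$$N/64<w\le\int I+6n_0\sqrt N+o(N).$$
Hence $\int I\ge N/200$.

In both cases, the session contains idleness at least $c_1N$, where $c_1>0$ does not depend on $\kappa$. By (5), proper sessions occur at long-run rate at most $2\delta/(c_1N)$.

*Long packets accumulate.* Set $\kappa=4/c_1$ and $G=N/(4\kappa\delta)$. Then $G$ exceeds the length of a session, and $\lambda_LG=\sqrt N/4$. Let $H(t)$ be the number of long packets present.

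With probability $1-o(1)$, at least $\sqrt N/5$ long packets arrive in $(t-G,t]$, and at most $4\sqrt N/5$ arrive in $(t-2G,t+G]$. Averaged over $t$, the probability of a proper or spoiled opening in the latter interval is at most
$$3G\cdot\frac{2\delta}{c_1N}+o(1)=\frac38+o(1).$$

Suppose the two arrival bounds hold and there is no such opening. If no session meets $(t-G,t]$, then $H(t)\ge\sqrt N/5$. If one does, it is heavy, and so $H(t-2G)\ge\sqrt N/5$.

The time average of $\mathbb EH$ is therefore at least $\sqrt N/20$. On average, at most $\rho_L\le\sqrt N/40$ long packets are in service. The others carry work $L$ each, so
$$J\ge\frac{L\sqrt N}{40}\ge\frac{m}{40\kappa}\cdot\frac{N^{1/4}}{\sqrt\delta}.$$
This completes the proof of Theorem 3. ∎

### C. The Lower Bound in Theorem 1

By Theorem 2, it suffices to treat $1/N\le\delta\le c\sqrt N$. Take $\rho_L=\delta$, and take $L$ so large that $m\le\delta L$.

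Short packets now preempt long ones. They therefore form a work-conserving system of their own, with spare capacity $2\delta$. Until the last step, $I$ and Lemma 5 refer to that system.

*The policy.* Let $y=\gamma\sqrt{N\log(\sqrt N/\delta)}$, with $\gamma$ a small absolute constant. Choose $c$ small enough that $y\ge\sqrt N$.

Call a frame *promising* if, for all $s\in[0,3/4]$, at most $(1-s)N/4-2y$ unit packets arrive in $(s-1,0]$. The policy performs a hold exactly when the frame is promising and $w\le N/64$.

A frame is promising if the unit arrivals in $(-1/4,0]$ fall $3y$ below their mean, and those in each $(s-1,-1/4]$ exceed their mean by at most $y$. Stirling's formula and Kolmogorov's inequality show that the probability $q$ of a promising frame is at least $ce^{-Ky^2/N}$. For small $\gamma$, this is at least $c(\delta/\sqrt N)^{1/6}$. Shrinking the range of $\delta/\sqrt N$ if necessary, we obtain
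$$d:=qy/20\ge\max(6\delta,\ cN^{1/4}).$$

Call a promising frame *successful* if, in addition, at most $sN/4+y$ unit packets arrive in $(0,s]$ for all $s\le3/4$. Given the history at local time 0, this has probability at least $1/2$. It implies $U\le N/4-y$ on $[0,3/4]$.

*Holds are rare.* Call a frame *regular* if it and the preceding $N^6$ frames are typical, and no unit packet waits at some instant in the first half of those frames. Lemma 5 then applies to it and to the preceding $N^2$ frames.

If the frames are typical but unit packets wait throughout that first half, tiny packets start only during holds. The tiny work then reaches order $N^7$. By (5), the mean short work is at most $N^3$. Markov's inequality thus shows that the long-run fraction of irregular frames is $O(N^{-4})$.

By Lemma 5(b), a hold in a regular successful frame gives idleness at least $y/5$. The mean idleness per frame is $6\delta$. So the fraction of frames with a hold is $O(\delta/y)$.

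*Idleness without a hold is also rare.* Consider a regular frame $k$, and write $w_i$ for the value of $w$ in frame $i$. Let $\xi_i$ be the centered short work arriving between the local times 0 of frames $i$ and $i+1$. Put
$$\zeta_i=\xi_i-6\delta+\tfrac y5\,1_{\{i\text{ successful}\}}\ \ge\ \Big(\xi_i+\frac d4\Big)+\Big(\tfrac y5\,1_{\{i\text{ successful}\}}-\frac{3d}2\Big)+\frac d4.$$
Each bracket is an i.i.d. sequence. Use (3) for the first, and the exponential supermartingale with parameter $5/(2y)$ for the second. Except with probability $O(e^{-cN^{1/4}})$,
$$\sum_{l=i}^{k-1}\zeta_l\ge(k-i)\frac d4-\frac N{500}\qquad\text{for all }i<k.\tag{17}$$

Assume (17). In a frame $l$ with $w_l\le N/64$, the idleness is at least $(y/5)1_{\{l\text{ successful}\}}$. If $w_l\le N/64$ for all $l\in[k-N^2,k]$, the balance of work and (17) would give $w_k>N$, a contradiction.

Let $i$ be the last index in that range with $w_i>N/64$. The same balance gives
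$$w_k\ge N/64+\sum_{l=i}^{k-1}\zeta_l-o(N)\ge N/100.$$

If frame $k$ has no hold, it then has no idleness. Otherwise, balance the work between local time 0 and the nearest instant of the frame at which no tiny packet waits. Lemma 5(a) would give $w_k=O(N^{2/3})$.

*Long packets are slowed down.* We have shown that $I>0$ for a long-run fraction of time at most $f=K\delta/y$. Long packets are served only at these times, and their arrivals are independent of the short system.

Average over the arrival time of a long packet. By Markov's inequality, with probability at least $1/2$ it receives less than $L/2$ service in its first $L/(4f)$ time units. Therefore
$$J\ge\frac\delta L\cdot\frac12\cdot\frac L{4f}\cdot\frac L2\ge\frac m{16f}\ge\frac{cmy}\delta.$$
This completes the proof of Theorem 1. ∎

## VII. Network Synthesis

### A. When the Law Can Be Used

**Corollary 1.** *If $\delta\sqrt N\le1$, every non-preemptive work-conserving policy and every length distribution with a finite second moment satisfy*
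$$|J/J_0-1|\le K(\delta\sqrt N)^{1/3}.$$

*Proof.* Both $J$ and $J_0$ are at least $m/\delta$, and $J_0\le(1+\delta)m/\delta$. If $\delta\ge N^{-2}$, (8) gives $\delta J/m\le1+K(\delta\sqrt N)^{1/2}$. Otherwise it gives $\delta J/m\le1+K\sqrt{\delta N}$, and $\sqrt{\delta N}\le(\delta\sqrt N)^{1/3}$ in that range. ∎

The scale $N^{-1/2}$ cannot be enlarged. By (7), the worst ratio $J/J_0$ diverges whenever $\delta\sqrt N\to\infty$ and $\delta/\sqrt N\to0$.

### B. Cost of Priority Rules

Consider any number of exponential classes and the cost $\sum_ic_i\lambda_iD_i$, with $c_i>0$. Here policies see the class of a packet but not its length. On one channel, preemptive priority in decreasing order of $c_i\mu_i$ is optimal.

**Corollary 2.** *On $N$ channels, the preemptive $c\mu$ rule is within a factor $K\sqrt{N\log(e+\sqrt N/\delta)}$ of optimal. For every $N$ and $\delta\le1$, there is a two-class instance in which it loses a factor of at least $c\sqrt N$.*

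*Proof.* Order the classes by decreasing $c_i\mu_i$. Let $J_k,m_k,\delta_k$ refer to the first $k$ classes. The cost equals
$$\sum_k(c_k\mu_k-c_{k+1}\mu_{k+1})J_k,$$
where $c\mu$ is taken to be zero after the last class. Every policy has $J_k\ge m_k\max(1,1/\delta_k)$, by (6). Under the $c\mu$ rule, the first $k$ classes form a work-conserving system, and Theorem 1 gives the upper bound.

For the lower bound, take the example of Theorem 2 with $c_1\mu_1=2$ and $c_2\mu_2=1$. The $c\mu$ rule costs at least $cm\sqrt N/\delta$. Processor sharing costs at most $2J_0\le4m/\delta$. ∎

## VIII. Conclusion

The formula proposed in [1] is exact for processor sharing but not for preemptive priority. In its original two-class model it can fail by a factor of order $\sqrt N$. Without preemption, we determined the worst error over all distributions and work-conserving policies, up to absolute constants and at every load. It peaks at order $N^{1/4}$ and vanishes uniformly as $\delta\sqrt N\to0$. With preemption, we determined the worst error up to absolute constants for $\delta\ge1/N$.

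Two questions remain. For $\delta<1/N$, the preemptive worst case is only known to lie between the bounds of Theorems 1 and 2. Also, the policies of Section VI are adaptive, so a smaller bound may hold for static non-preemptive priorities.
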